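\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\,\mathrm{d}}
\def\p{\partial}
\def\ep{\varepsilon}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}
\def\cC{\mathcal{C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Mean-driven NNLIF networks with large delay can have exponentially many stable periodic solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the nonlinear noisy leaky integrate and fire (NNLIF) model with large delay, the sequence of pseudo-equilibria of C\'aceres, Ca\~nizo and Ramos-Lora predicts that an inhibitory network settles either at its equilibrium or on a slow oscillation. We show that this prediction cannot be extended to all parameters and all initial histories. We give an explicit family of inhibitory networks, with the firing threshold far below the resting potential, each of which has at least $e^{cd}$ exponentially stable periodic solutions for every large delay $d$. The noise and the connectivity stay fixed as $d$ grows. The family includes networks for which the map generating the pseudo-equilibria is a contraction. The periodic solutions store arbitrary binary words of length proportional to $d$. They are uniformly separated from each other, and for families of solutions separated in this way no growth faster than exponential is possible.
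\end{abstract}

\tableofcontents

\section{Introduction}

A synaptic delay turns the mean-field description of a neural population into a system with memory. When the delay is long, one may hope that the population relaxes during each delay interval, so that a single number is passed from one interval to the next. This article gives a lower bound on how much such a reduction can miss. We first recall the model and the reduction, and then state the result.

\paragraph{The NNLIF PDE model.}
The probability density $p(v,t)$ of the membrane potential $v\le V_F$ and the firing rate $N(t)$ satisfy \cite{BH,CCP}
\begin{equation}\label{eq:pde}
\begin{gathered}
\p_tp+\p_v\big[(-v+bN(t-d))p\big]-\p_v^2p=\delta(v-V_R)N(t),\\
p(V_F,t)=0,\qquad N(t)=-\p_vp(V_F,t).
\end{gathered}
\end{equation}
Here $V_R<V_F$ are the reset and threshold potentials, $d$ is the delay and $b$ is the connectivity, which is negative for inhibitory networks. A constant external current translates $V_R$ and $V_F$. If $V_F<0$, an isolated neuron fires even without noise, and the network is called \emph{mean-driven}.

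The initial data are a probability density $p_0$ and a bounded history $N_0\ge0$ of the firing rate on $[-d,0)$. The solution is built on successive intervals of length $d$. On each of them $p$ is the law of a diffusion with known drift which is reset at $V_F$, and $N$ is the derivative of its mean number of spikes. For regular data this is the classical solution of \cite{CGGS,CRSS}; see the Appendix.

\paragraph{The pseudo-equilibria sequence.}
If the delayed rate is frozen at the value $N$, the resulting linear equation has a unique stationary probability density, called a pseudo-equilibrium. Its firing rate is
\begin{equation}\label{eq:f}
f(N)=\frac1{I(N)},\qquad I(N)=\int_0^\infty e^{-s^2/2}e^{-sbN}\,\frac{e^{sV_F}-e^{sV_R}}{s}\d s .
\end{equation}
C\'aceres, Ca\~nizo and Ramos-Lora \cite{CCR} proposed that, for large $d$, the long-time behaviour of \eqref{eq:pde} is that of the \emph{firing rate sequence} $N_{k+1}=f(N_k)$. For $b<0$ the map $f$ is decreasing and has one fixed point $N^*$. They proved that there is $b^*<0$, characterised by $f'(N^*)=-1$, such that $N^*$ is attracting for $b>b^*$, while for $b<b^*$ the nonconstant sequences approach a $2$-cycle. The corresponding prediction for \eqref{eq:pde} is convergence to the equilibrium in the first case, and to a periodic solution, unique up to translations, in the second. See \cite[Section 5]{CCR} and, for general histories, \cite[Section 1]{CCR2}.

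\paragraph{Known results.}
Convergence to equilibrium along the pseudo-equilibria is proved in \cite[Theorem 3.1]{CCR} for small $|b|$, large $d$ and constant histories, under spectral and boundedness assumptions. A criterion for linear stability of equilibria is given in \cite{CCR2}. For $b<0$, $0<V_R<V_F$ and constant histories, Rieutord and Salort \cite{RS} proved that solutions follow the pseudo-equilibria during any fixed number of delay intervals as $d\to\infty$. Without delay, the equilibrium is now known to be globally attracting for all $b<0$ and all $V_R<V_F$ \cite{flux}; see also \cite{contraction}. Oscillations due to delayed inhibition were found by formal and numerical methods in \cite{BH}, and proved for an approximate model in \cite{IRSS}. We know of no published result on the coexistence of stable periodic solutions of \eqref{eq:pde}.

Multistability is well known for a \emph{single noiseless} neuron with delayed feedback \cite{FLMM,MW}, and the idea of storing spike patterns in a delay loop is taken from these works. In delay equations, the reappearance of periodic solutions typically makes their number grow linearly with the delay \cite{YP}. The work closest to ours is that of Klinshov, L\"ucken, Shchapin, Nekorkin and Yanchuk \cite{KLSNY}. They found exponentially many periodic solutions for a noiseless phase oscillator whose response to a pulse is steep enough to reverse the order of phases. Our mechanism does not use such a reversal. In a single neuron, noise produces transitions between the patterns \cite{FMM}.

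\paragraph{Main result.}
We write $\|u\|_*=\int(1+|v|)|u|\d v+\|\p_vu\|_\infty$. This norm is dominated by the one used in \cite{CCR}.

\begin{dfn}\label{def:stable}
A nonconstant periodic solution $(\bar p,\bar N)$ of \eqref{eq:pde} is \emph{stable} if there is $Q>0$ with the following property. Whenever $p_0(V_F)=0$ and
\[
r:=\|p_0-\bar p(\cdot,0)\|_*+\sup_{[-d,0)}|N_0-\bar N|\le 1/Q,
\]
there is $\theta$ with $|\theta|\le Qr$ such that, for all $t>0$,
\[
\|p(\cdot,t)-\bar p(\cdot,t+\theta)\|_{L^1}+|N(t)-\bar N(t+\theta)|\le Qre^{-t/Q}.
\]
Two periodic solutions with rates $N$ and $\tilde N$ are \emph{separated} if
\[
\sup_{0\le t\le 2d}\Big|\int_0^t\big(N(\theta+s)-\tilde N(\tilde\theta+s)\big)\d s\Big|\ge\frac18
\qquad\text{for all }\theta,\tilde\theta\in\R .
\]
\end{dfn}

In particular, separated solutions are not time translates of each other.

\begin{thm}\label{thm:main}
Let $\frac12<\beta<\frac32$. There is $\lambda_0(\beta)$ such that the following holds for every $\lambda\ge\lambda_0(\beta)$ and the parameters
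\begin{equation}\label{eq:param}
V_F=-\lambda^5,\qquad V_R=-\lambda^5-\lambda^3,\qquad b=-\beta\lambda^3 .
\end{equation}
\begin{enumerate}
\item We have $f'(N^*)=-\beta+O(\lambda^{-2})$. If $\beta<1$, then $f$ maps $[0,\infty)$ into $[0,f(0)]$ and is a contraction on this interval, with constant $\beta+O(\lambda^{-2})$. In that case every firing rate sequence converges to $N^*$.
\item For every $d\ge\lambda^2$, equation \eqref{eq:pde} has at least
\[
2^{\lambda^2d/5}
\]
pairwise separated stable periodic solutions. Each has a period $2d+O(\lambda^{-2})$, not necessarily minimal.
\item For every $d\ge\lambda^2$, a family of pairwise separated periodic solutions has at most $2^{C_\lambda d}$ members, where $C_\lambda$ does not depend on $d$.
\end{enumerate}
\end{thm}

For these networks, therefore, the number of bits needed to say where a solution ends up grows at least linearly with $d$. This happens on both sides of the bifurcation of the discrete system, since $b>b^*$ for $\beta<1$ and $b<b^*$ for $\beta>1$. Moreover, in a convergence theorem valid for all histories, the smallness of $|b|$ cannot be replaced by a bound $|f'|\le\kappa$ on $[0,f(0)]$, for any $\kappa>\frac12$.

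The scope of the theorem has two limits. First, the networks are mean-driven, and nothing is claimed for $0<V_R<V_F$, the range of the simulations in \cite{CCR,CCR2}. Second, the basins that we find consist of nonconstant histories. They can be reached by a transient stimulus (Remark \ref{rem:write}), but we do not decide the conjectures of \cite[Section 4]{CCR} in their literal form, which concerns constant histories.

\paragraph{Main ideas.}
In our solutions the population fires in sharp volleys. Neglect the leak and the noise for a moment. In suitable units a neuron needs time $1$ to travel from reset to threshold, and each volley that comes back after the delay postpones its firing by $\beta$. Suppose that the $i$-th returning volley arrives either shortly before the $i$-th spike is due ($\alpha_i=1$) or after it ($\alpha_i=0$). In the first case the spike is late. Its own echo, $n$ spikes later, is then late as well, and misses the spike which it would have postponed. Hence $\alpha_{i+n}=1-\alpha_i$, and any binary word circulates for ever.

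Two difficulties arise when the noise is fixed and $d\to\infty$. The first is that every neuron eventually leaves the synchronous group, and does so many times within one long delay. We show that, for balanced words and $\frac12<\beta<\frac32$, the leak brings stray neurons back much faster than the noise removes them. The second is that long modulations of the pattern decay more and more slowly as $d$ grows, so stability cannot be deduced by perturbing a spectral gap. We use instead an energy identity in which the error terms, like the dissipation, involve only differences of spike times.

\paragraph{Organisation of the paper.}
Section \ref{sec:seq} proves part 1 of the theorem and constructs the sequences of spike times. Section \ref{sec:lin} studies the linear equation driven by a train of volleys. Section \ref{sec:exist} constructs and counts the periodic solutions and proves part 3. Section \ref{sec:stab} proves their stability, and Section \ref{sec:concl} lists some open questions. Short-time estimates on the firing rate are collected in the Appendix.

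\section{Firing rate and spike time sequences}\label{sec:seq}

From now on $\beta$ is fixed, the parameters are given by \eqref{eq:param}, and $\ep:=\lambda^{-2}$ is small enough in terms of $\beta$. The positive constants $c$, $C$ and those implicit in $O(\cdot)$ depend only on $\beta$. In particular, \emph{they do not depend on the delay}.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Put $A=bN-V_F=\lambda^3(\lambda^2-\beta N)$. The integrand in \eqref{eq:f} equals $\lambda^3e^{-sA}(1+O(s\lambda^3+s^2))$, and differentiation in $N$ multiplies it by $\beta\lambda^3s$. Thus, as long as $A\ge c\lambda^5$,
\[
I(N)=\frac{\lambda^3}{A}(1+O(\ep)),\qquad I'(N)=\frac{\beta\lambda^6}{A^2}(1+O(\ep)).
\]
This gives $f(N)=(\lambda^2-\beta N)(1+O(\ep))$ and $f'(N)=-\beta+O(\ep)$. These formulas hold on $[0,\lambda^2/(\beta+\frac12)]$, which contains $N^*$ because $f(N)<N$ at its right end. If $\beta<1$ they hold on all of $[0,f(0)]$. Since $f$ is positive and decreasing, the statement follows.
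\end{proof}

For the rest of the paper we use the distance to threshold $x=(V_F-v)/\lambda^3$ and the time $\lambda^2t$, which we call $t$ again. The firing rate in the new time is again called $N$. A typical neuron then obeys
\begin{equation}\label{eq:sde}
\d X_t=\big(-1-\ep X_t+\beta J(t)\big)\d t+\sigma\d B_t+\d M_t,\qquad \sigma=\sqrt2\,\ep^2 .
\end{equation}
Here $B$ is a Brownian motion, and the spike counter $M$ increases by one each time $X$ reaches $0$, so that $X$ restarts from $1$. The firing rate is $N(t)=\frac{\mathrm d}{\mathrm dt}\E M_t$, and \eqref{eq:pde} is the condition
\[
J(t)=N(t-D),\qquad D:=\lambda^2d\ge\ep^{-2}.
\]

We set $\beta_+=\max(\beta,1)$, $\beta_-=\min(\beta,1)$ and $y=(2\beta-1)/4$. The assumption on $\beta$ gives
\begin{equation}\label{eq:y}
0\le\beta_+-1<y<\beta_--\tfrac12 .
\end{equation}
Let $\bar T=1+\beta-\ep\big(\beta y+\frac{1+\beta}2\big)$, and let $n$ be an even integer nearest to $(D+y)/\bar T$. Then
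\begin{equation}\label{eq:n}
\frac{D+y}{n}=\bar T+O(\ep^2),\qquad n\ge\frac{D}{1+\beta}-1 .
\end{equation}

\begin{dfn}[Words]
A \emph{word} is a sequence $\alpha\in\{0,1\}^\Z$ such that $\alpha_{i+n}=1-\alpha_i$ and $\alpha_{2i}+\alpha_{2i+1}=1$ for all $i$.
\end{dfn}

There are $2^{n/2}$ words. We fix one; all constants are independent of this choice. In the next lemma, $t_i$ is the time of the $i$-th spike, $\pi_i$ is the arrival time of the $i$-th volley, and $s_i$ is the time at which the spike would occur without that volley. The numbers $\xi_i$ will absorb the effect of the noise.

\begin{lem}[Spike time sequences]\label{lem:skel}
Let $\xi$ be a $2n$-periodic sequence with $|\xi_i|\le\ep^2$. There are a number $P$ and sequences $s$, $t$, depending continuously on $\xi$, such that $s_{i+2n}=s_i+P$, $t_{i+2n}=t_i+P$ and, with $\pi_i:=t_{i-n}+D$,
\begin{align}
e^{\ep t_i}&=e^{\ep s_i}+\ep\beta\alpha_ie^{\ep\pi_i},\label{eq:t}\\
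e^{\ep s_{i+1}}&=(1+\ep+\ep\xi_i)e^{\ep s_i}+\ep\beta(1+\ep\alpha_i)e^{\ep\pi_i}.\label{eq:s}
\end{align}
Moreover, up to errors $O(\ep)$,
\begin{equation}\label{eq:geom}
s_{i+1}-s_i=1+\beta,\quad t_i-s_i=\beta\alpha_i,\quad \pi_i-s_i=\beta(1-\alpha_i)-y,\quad P=2D+2y .
\end{equation}
\end{lem}

\begin{proof}
Given $s$, put $y_i=s_i-s_{i-n}-D$ and define $t_i=s_i+\alpha_i\ep^{-1}\log(1+\ep\beta e^{-\ep y_i})$. If $\alpha_i=1$, then $t_{i-n}=s_{i-n}$ and $\pi_i=s_i-y_i$. Hence \eqref{eq:t} always holds. If all $|y_i-y|\le1$, then $s_i-\pi_i=y_i-\beta(1-\alpha_i)+O(\ep)$. Taking logarithms, we see that \eqref{eq:s} is equivalent to
\begin{align*}
s_{i+1}-s_i&=1+\beta+\ep\Big(\beta\alpha_i-\beta(s_i-\pi_i)-\tfrac{(1+\beta)^2}2\Big)+O(\ep^2)\\
&=\bar T+\ep\beta(1-\beta)(\alpha_i-\tfrac12)-\ep\beta(y_i-y)+O(\ep^2).
\end{align*}
The remainder is a smooth function of $(y_i,y_{i-n},\xi_i)$, and its derivatives in the first two variables are $O(\ep^2)$.

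Let $q_{2j}=0$ and $q_{2j+1}=\alpha_{2j}-\frac12$, so that $q_{i+1}-q_i=\alpha_i-\frac12$. We look for
\[
s_i=i\,\frac{D+y}{n}+\ep\beta(1-\beta)q_i+x_i,
\]
where $x$ lies in the $2n$-dimensional space of sequences with $x_0=0$ and $2n$-periodic increments. With $\Delta_i=x_i-x_{i-n}$ we have $y_i-y=\Delta_i+\ep\beta(1-\beta)(q_i-q_{i-n})$. By \eqref{eq:n}, the equation becomes
\begin{equation}\label{eq:x}
x_{i+1}-x_i+\ep\beta\Delta_i=R_i ,
\end{equation}
where $R=R(\Delta,\xi)$ is $2n$-periodic. On the ball $\|\Delta\|_\infty\le\frac12$, both $R$ and its Lipschitz constant in $\Delta$ are $O(\ep^2)$.

Consider \eqref{eq:x} with $R$ given. The number $\bar\Delta=\frac12(\Delta_i+\Delta_{i+n})$ does not depend on $i$. Summing over a period gives $(2+2n\ep\beta)\bar\Delta=\sum R_i$. Subtracting the equations at $i$ and $i-n$ gives
\[
\Delta_{i+1}-\bar\Delta=(1-2\ep\beta)(\Delta_i-\bar\Delta)+R_i-R_{i-n}.
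\]
Therefore $\|\Delta\|_\infty\le2\|R\|_\infty/(\ep\beta)$. In particular the linear map $x\mapsto R$ is injective, hence bijective. The composition $\Delta\mapsto R(\Delta,\xi)\mapsto\Delta$ is then a contraction of the ball, with values $O(\ep)$. Its fixed point depends continuously on $\xi$ and satisfies $y_i=y+O(\ep)$. This gives \eqref{eq:geom}, with $P=2D+y_i+y_{i+n}$.
\end{proof}

Combining \eqref{eq:t} and \eqref{eq:s} we obtain
\begin{equation}\label{eq:tt}
e^{\ep t_i}-(1+\ep)e^{\ep t_{i-1}}=\ep\beta\big((1-\alpha_{i-1})e^{\ep\pi_{i-1}}+\alpha_ie^{\ep\pi_i}\big)+\ep\xi_{i-1}e^{\ep s_{i-1}} .
\end{equation}
The volleys which appear on the right are exactly those arriving in $(t_{i-1},t_i)$. By \eqref{eq:geom}, and because $\beta-y$ and $1-y$ exceed $\frac12$,
\begin{equation}\label{eq:gaps}
t_i-t_{i-1}=1+\beta(1+\alpha_i-\alpha_{i-1})+O(\ep),\qquad |t_i-\pi_j|>\tfrac12\quad\text{for all }i,j .
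\end{equation}

\section{Synchronisation by a train of volleys}\label{sec:lin}

In this section the input $J$ is prescribed. Put $\rho=\ep^{2/3}$. We write $\Theta$ and $\eta$ for positive quantities, which may change from line to line, such that
\[
1\le\Theta\le\exp(C\ep^{-8/3}),\qquad \eta\le\exp(-c\ep^{-3}).
\]
Thus $\Theta\eta$ and $\sqrt\eta$ are again of the form $\eta$. It will turn out that a neuron leaves the synchronous group at rate at most $\eta$ and rejoins it in time $\Theta$.

With $C_0$ from Lemma \ref{lem:app}, the set of admissible shapes of a volley is
\[
\mathcal P=\Big\{\nu\in L^\infty(-1,4):\ 0\le\nu\le C_0\ep^{-4},\ \int e^{\ep t}\nu\d t=1,\ \int_{|t|>\rho}\nu\d t\le\ep^3\Big\}.
\]
Given $\xi$ as in Lemma \ref{lem:skel} and a $2n$-periodic sequence $\nu_i\in\mathcal P$, we consider \eqref{eq:sde} with the $P$-periodic input
\begin{equation}\label{eq:J}
J(t)=\sum_i\nu_{i-n}(t-\pi_i).
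\end{equation}
Note that $0\le J\le6C_0\ep^{-4}$, so Lemma \ref{lem:app} applies.

Let $r_i=s_i-y-2\rho$, and call $[r_i,r_{i+1}]$ the \emph{$i$-th cycle}. It contains $t_i$ and the interval $\Pi_i=[\pi_i-\rho,\pi_i+\rho]$, which lies within $O(\rho)$ of $r_i+\beta(1-\alpha_i)$. We have $\int_{\Pi_i}e^{\ep(t-\pi_i)}J\d t=1+O(\ep^3)$, and the integral of $J$ over the rest of the cycle is $O(\ep^3)$. The size of the noise in the cycle is
\[
\omega_i=\sup_{r_i\le t\le r_{i+1}}\Big|\sigma\int_{r_i}^te^{\ep(s-r_i)}\d B_s\Big|,\qquad \P(\omega_i>\delta)\le2e^{-c\delta^2/\ep^4}.
\]
If there is no spike in the cycle, then $X_{r_{i+1}}\le e^{-\ep}X_{r_i}+\omega_i$. Otherwise, starting from the last spike, $X_{r_{i+1}}\le3+2\omega_i$. In both cases $(X_{r_{i+1}}-3)_+\le e^{-\ep}(X_{r_i}-3)_++2\omega_i$. Hence
\begin{equation}\label{eq:lyap}
\big(\E X_{r_{l+k}}^4\big)^{1/4}\le e^{-\ep k}x+4\qquad\text{if }X_{r_l}=x .
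\end{equation}

We are free to add an integer to the counter $M$. The process $Z=X-M$ is continuous, and we put $z_i=Z_{r_i}+i$. If $X_{r_i}\le40$ and $\omega_i\le1$, then $X$ is bounded during the cycle, so
\begin{equation}\label{eq:Z}
Z_t+i=z_i-(t-r_i)+\beta\int_{r_i}^tJ\d s+\sigma\int_{r_i}^te^{\ep(s-r_i)}\d B_s+O(\ep).
\end{equation}
In particular $z_{i+1}=z_i+O(\omega_i+\ep)$. To see the effect of the leak we need a finer variable. The process $Y_t=(1+\ep)^{-M_t}e^{\ep t}(1+\ep X_t)$ is continuous too, and
\begin{equation}\label{eq:Y}
\d Y_t=\ep(1+\ep)^{-M_t}e^{\ep t}\big(\beta J\d t+\sigma\d B_t\big).
\end{equation}
Define $U_i$ by $1+\ep U_i=(1+\ep)^ie^{-\ep s_i}Y_{r_i}$. If $X_{r_i}\le40$ and $|z_i|\le2$, then
\[
U_i=z_i-y-2\rho+O(\ep).
\]
Finally, let $a_i=(1+\ep)e^{-\ep(s_{i+1}-s_i)}=1-\ep\beta+O(\ep^2)$.

\begin{lem}[One cycle]\label{lem:cycle}
There is $L=L(\beta)$ with the following property. Let $\rho\le\delta\le1$, and suppose that $\omega_i\le\delta$, $X_{r_i}\le40$ and $\beta_+-1+L\delta\le z_i\le\beta_+-L\delta$.
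\begin{enumerate}
\item We have $M_{r_{i+1}}\le\max(M_{r_i},i+1)$.
\item If $M_{r_i}\le i$, then
\begin{equation}\label{eq:U}
U_{i+1}=a_iU_i+\ep\beta\vartheta_i+G_i+O(\ep^2),
\end{equation}
where $0\le\vartheta_i\le1$ and $G_i=\sigma\int_{r_i}^{r_{i+1}}(1+\ep)^{i+1-M_t}e^{\ep(t-s_{i+1})}\d B_t=O(\omega_i)$.
\item Suppose in addition that $\alpha_i=0$ and $z_i\le\beta-L\delta$, or that $\alpha_i=1$ and $z_i\le1-L\delta$. Then $M=i+1-\alpha_i$ on $\Pi_i$, and $\vartheta_i=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The counter jumps from $k$ to $k+1$ when $Z$ reaches $-k$, and $M>-Z$ at all times. By \eqref{eq:Z}, $Z+i\ge z_i-\beta_+-O(\delta)>-1$ throughout the cycle if $L$ is large. This proves 1.

Now let $M_{r_i}\le i$. If $\alpha_i=1$, then $Z+i\ge z_i-O(\delta)>0$ until the end of $\Pi_i$. So, for both values of $\alpha_i$, we have $M\le i+1-\alpha_i$ on $\Pi_i$. On the other hand, at the beginning of $\Pi_i$,
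\[
M>-Z=i-z_i+\beta(1-\alpha_i)+O(\delta).
\]
Since $\beta_+<\min(2,\beta+1)$, the integer $i+1-\alpha_i-M$ is $0$ or $1$ on $\Pi_i$. Under the assumption of part 3 it is $0$. Let $\vartheta_i$ be its mean over $\Pi_i$ with weight $e^{\ep t}J$. Equations \eqref{eq:Y} and \eqref{eq:s} give
\begin{align*}
1+\ep U_{i+1}&=a_i(1+\ep U_i)+\ep\beta\int_{r_i}^{r_{i+1}}(1+\ep)^{i+1-M_t}e^{\ep(t-s_{i+1})}J\d t+\ep G_i,\\
1&=a_i+\ep\beta(1+\ep)^{\alpha_i}e^{\ep(\pi_i-s_{i+1})}+O(\ep^3).
\end{align*}
Their difference, divided by $\ep$, is \eqref{eq:U}. Since $i-1\le M\le i+1$ in the cycle, $M$ jumps at most twice, and so $G_i=O(\omega_i)$.
\end{proof}

We say that the $i$-th cycle is \emph{$\delta$-good} if $\omega_i\le\delta$ and, with the normalisation $M_{r_i}=i$, $|U_i|\le\delta$. Fix a small $\delta_0=\delta_0(\beta)$, and call the $\delta_0$-good cycles simply \emph{good}. By \eqref{eq:y}, all three parts of Lemma \ref{lem:cycle} apply to a good cycle. As $z_{i+1}<1$ and $M>-Z$, we get $M_{r_{i+1}}=i+1$. So a good cycle preserves the normalisation and contains exactly one spike, at a time $T_i$. This spike comes after $\Pi_i$ if $\alpha_i=1$, and before it otherwise. Integrating \eqref{eq:Y} up to $T_i$ and comparing with \eqref{eq:t}, we find
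\begin{equation}\label{eq:Ti}
|T_i-t_i|\le C(|U_i|+\omega_i+\ep^3)\le\min(\tfrac1{20},\tfrac y4).
\end{equation}
Put $c_0=\frac12\min(\frac1{10},1+y-\beta_+)>0$. By \eqref{eq:Z}, in a good cycle
\begin{equation}\label{eq:away}
X_t\ge c_0\qquad\text{whenever }|t-t_i|\ge\tfrac1{10}.
\end{equation}

\begin{lem}[Staying in the group]\label{lem:stay}
Suppose that $M_{r_l}=l$ and $|U_l|\le\delta_0/2$, and let $k\ge l$. Outside an event of probability $(k-l+1)\eta$, the cycles $l,\dots,k$ are good. If $k-l\ge\ep^{-2}$, then outside a further event of probability $e^{-1/\ep}$ the cycle $k$ is $\ep^{3/4}$-good.
\end{lem}

\begin{proof}
If the cycles $l,\dots,j-1$ are good, then \eqref{eq:U} gives
\[
U_j=a_l\cdots a_{j-1}U_l+O(\ep)+\sum_{i=l}^{j-1}a_{i+1}\cdots a_{j-1}G_i .
\]
On this event the sum is unchanged if the factor $(1+\ep)^{i+1-M_t}$ in $G_i$ is truncated at $2$. It then becomes a stochastic integral with quadratic variation at most $C\sigma^2/\ep\le C\ep^3$. Its modulus exceeds $\delta$ with probability at most $2e^{-c\delta^2/\ep^3}$. For the first claim take $\delta=\delta_0/4$, and sum over the first index $j\le k$ whose cycle is not good. For the second take $j=k$ and $\delta=\ep^{3/4}/2$. In both cases the tails of $\omega_j$ are smaller still.
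\end{proof}

Let $\Gamma(t,s)$ be the evolution operator of \eqref{eq:sde}, acting on signed measures with the norm $\|m\|=\int(1+x)\d|m|$. Exponential mixing for time-dependent inhibitory inputs is proved in \cite[Theorem 3]{RS} by Harris's method. We use the same method, but we need a rate much larger than $\eta$.

\begin{lem}[Mixing]\label{lem:mix}
If $m$ has mass zero and $t\ge s$, then
\[
\|\Gamma(t,s)m\|\le\Theta e^{-(t-s)/\Theta}\|m\|.
\]
\end{lem}

\begin{proof}
\textbf{Step 1: Stray neurons return.} Let $X_{r_l}=x\le32$. We claim that, with probability at least $1/\Theta$, the hypothesis of Lemma \ref{lem:stay} is met within $C/\ep$ cycles.

If $\omega_l\le1$, then $X_{r_{l+1}}\le34$ and, by \eqref{eq:Z}, $z_{l+1}-z_l$ is within $O(\ep)$ of a centred Gaussian variable with variance comparable to $\sigma^2$. There is an interval of length $\rho$ inside $[0,(2L+9)\rho]$ such that, if this variable falls in it, $z_{l+1}$ is at distance at least $(L+1)\rho$ from $\beta_++\Z$. Together these events have probability at least $e^{-C\rho^2/\sigma^2}-\eta\ge1/\Theta$. We then normalise $M$ so that
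\[
\beta_+-1+(L+1)\rho\le z_{l+1}\le\beta_+-(L+1)\rho .
\]
With conditional probability at least $\frac12$, we have $\omega_i\le\ep^{3/2}$ in the next $\ep^{-2}$ cycles. We work on this event and apply Lemma \ref{lem:cycle} with $\delta=\rho$. Each cycle changes $z_i$ by $O(\ep)$, which is much smaller than $\rho$.

By part 1, the integer $M_{r_i}-i=X_{r_i}-z_i$ decreases at each cycle while it is positive, and stays nonpositive afterwards. So part 2 applies after at most $35$ cycles. For even $i$ it gives
\[
U_{i+2}=U_i-2\ep\beta(U_i-\bar\vartheta_i)+O(\ep^{3/2}),\qquad\bar\vartheta_i=\tfrac12(\vartheta_i+\vartheta_{i+1}).
\]
The pair $(\alpha_i,\alpha_{i+1})$ contains both a $0$ and a $1$. Since $\beta_+$ equals $\beta$ or $1$, part 3 applies to at least one of the two cycles, so $0\le\bar\vartheta_i\le\frac12$. Moreover $\bar\vartheta_i=0$ unless $z_i\ge\beta_--(L+1)\rho$, and in that case $U_i\ge\frac12+c$ by \eqref{eq:y}. Hence, while $|U_i|>\delta_0/2$, each pair of cycles moves $U$ towards $0$ by an amount between $c\ep$ and $C\ep$. In particular the hypotheses of Lemma \ref{lem:cycle} persist, and $|U_i|\le\delta_0/2$ within $C/\ep$ cycles. At that moment $z_i<1$ forces $M_{r_i}=i$, and the claim is proved.

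\textbf{Step 2: Overlap.} Let $k=l+\lceil2\ep^{-2}\rceil$. By Step 1, the Markov property and Lemma \ref{lem:stay}, we have $|X_{r_k}-y|\le3\rho$ with probability at least $1/\Theta$. From such a point, by \eqref{eq:Ti}, a spike before time $r_k+y/2$ has probability at most $\eta$. So the law at that time is within $\eta$, in total variation, of the Gaussian law of the process without reset. Two such Gaussians have the same variance, at least $c\sigma^2$, and their means differ by at most $6\rho$. They therefore have a common part of mass $e^{-C\rho^2/\sigma^2}$. Writing $\Gamma=\Gamma(r_{k+1},r_l)$, we conclude that for all $x,x'\le32$ the laws $\Gamma\delta_x$ and $\Gamma\delta_{x'}$ have a common part of mass $\gamma:=1/\Theta$.

\textbf{Step 3: Contraction.} We follow \cite{HM}. Let $\|m\|_\gamma=\int(1+\gamma x/8)\d|m|$. By Step 2 and \eqref{eq:lyap},
\[
\|\Gamma(\delta_x-\delta_{x'})\|_\gamma\le2-2\gamma\one_{x+x'\le32}+\frac\gamma8\Big(\frac{x+x'}2+8\Big)\le\Big(1-\frac\gamma6\Big)\Big(2+\frac\gamma8(x+x')\Big).
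\]
Integrating against the product of the positive and negative parts of $m$ gives $\|\Gamma m\|_\gamma\le(1-\gamma/6)\|m\|_\gamma$. The lemma follows by iteration, since the operators $\Gamma(t,s)$ are uniformly bounded.
\end{proof}

\begin{thm}[Periodic response]\label{thm:resp}
For the input \eqref{eq:J} there is a unique $P$-periodic family of probability laws $\mu_t=\Gamma(t,s)\mu_s$ with finite first moment. Its fourth moments are at most $C$. For a neuron with these laws and every $i$,
\begin{equation}\label{eq:good}
\P(\text{cycle $i$ is not good})\le\eta,\qquad\P(\text{cycle $i$ is not $\ep^{3/4}$-good})\le2e^{-1/\ep}.
\end{equation}
Its firing rate $N$ is continuous, $N\le C_0\ep^{-4}$, and
\begin{equation}\label{eq:quiet}
N(t)\le\eta\qquad\text{if }|t-t_i|\ge\tfrac16\text{ for all }i .
\end{equation}
\end{thm}

\begin{proof}
By Lemma \ref{lem:mix} and \eqref{eq:lyap}, $\mu_t=\lim_{s\to-\infty}\Gamma(t,s)\delta_1$ exists, is the only such family, and has the stated moments. For a suitable number $k\le\Theta$ of cycles, with $k\ge\ep^{-2}$, the law $\mu_{r_i}$ is within $\eta$ of that of a neuron started with $M_{r_{i-k}}=i-k$ and $U_{i-k}=0$. So \eqref{eq:good} follows from Lemma \ref{lem:stay}. In the notation of Lemma \ref{lem:app},
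\begin{equation}\label{eq:NF}
N(t)=\int F(t;x,s)\,\mu_s(\mathrm dx)\qquad(s<t).
\end{equation}
That lemma gives the continuity and the upper bound. For \eqref{eq:quiet} take $s=t-\tau_0$. Then $\mu_s((0,c_0))\le\eta$ by \eqref{eq:away} and \eqref{eq:good}, while $F\le\Theta$ everywhere and $F\le\eta$ for $x\ge c_0$.
\end{proof}

\section{Existence and number of periodic solutions}\label{sec:exist}

We divide time into the cells $\cC_i=[t_i-\frac12,t_{i+1}-\frac12)$. The cell $\cC_i$ meets only the cycles $i-1$, $i$ and $i+1$, and it contains the window $W_i=[t_i-\frac15,t_i+\frac15]$. Extend $T_i$ to a stopping time, by taking the first spike in $W_i$, or the end of $W_i$ if there is none. If the cycles $i-2,\dots,i+1$ are good, then $T_{i-1}$ and $T_i$ are the only spikes in $\cC_{i-1}\cup\cC_i$, and \eqref{eq:Y} gives
\begin{equation}\label{eq:TT}
e^{\ep T_i}-(1+\ep)e^{\ep T_{i-1}}=\ep\int_{T_{i-1}}^{T_i}e^{\ep t}\big(\beta J\d t+\sigma\d B_t\big).
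\end{equation}
The exceptional events in \eqref{eq:good} will always be handled by H\"older's inequality and the moment bounds on spike counts of Lemma \ref{lem:app}.

\begin{thm}\label{thm:exist}
For every word there are $\xi$ and $(\nu_i)$ such that the periodic response to \eqref{eq:J} is $N(t)=\sum_i\nu_i(t-t_i)$, with $\int_{\cC_i}e^{\ep(t-t_i)}N\d t=1$. In particular $J(t)=N(t-D)$, so it is a $P$-periodic solution of the nonlinear equation.
\end{thm}

\begin{proof}
With the weak-$*$ topology on $\mathcal P$, the set $[-\ep^2,\ep^2]^{2n}\times\mathcal P^{2n}$ is nonempty, convex, compact and metrisable. Given $(\xi,\nu)$ in it, let $N$ be the periodic response and define
\[
e^{\ep t_i'}=\int_{\cC_i}e^{\ep t}N\d t=\E\int_{\cC_i}e^{\ep t}\d M_t,\qquad\nu_i'(t)=(N\one_{\cC_i})(t_i'+t).
\]
By \eqref{eq:Ti} and \eqref{eq:good}, outside an event of probability $6e^{-1/\ep}$ the cell $\cC_i$ contains exactly one spike, within $\rho/4$ of $t_i$. Hence $|t_i'-t_i|\le\rho/2$ and $\nu_i'\in\mathcal P$.

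Define $\xi'$ by \eqref{eq:tt}, with $t'$ in place of $t$ on the left-hand side and with $s$ and $\pi$ unchanged. Take expectations in \eqref{eq:TT}. The stochastic integral has mean zero. By \eqref{eq:gaps},
\[
\int_{T_{i-1}}^{T_i}e^{\ep t}J\d t=(1-\alpha_{i-1})e^{\ep\pi_{i-1}}+\alpha_ie^{\ep\pi_i}+O(\ep^3)e^{\ep t_i}.
\]
It follows that $\xi'=O(\ep^3)$. Thus $(\xi,\nu)\mapsto(\xi',\nu')$ maps our set into itself.

This map is continuous. Indeed, along a convergent sequence the inputs converge weakly-$*$, so $F(t;1,s)$ converges by Lemma \ref{lem:app}. By Lemma \ref{lem:mix} and \eqref{eq:NF}, $F(t;1,s)\to N(t)$ as $s\to-\infty$, uniformly over all inputs \eqref{eq:J}. Hence $N$ converges pointwise and boundedly, which is enough.

The Schauder--Tychonoff theorem gives a fixed point. At this point $\Delta_i=e^{\ep t_i'}-e^{\ep t_i}$ satisfies $\Delta_i=(1+\ep)\Delta_{i-1}$ and $\Delta_{i+2n}=e^{\ep P}\Delta_i$. Since all $a_i<1$, we have $e^{\ep P}>(1+\ep)^{2n}$. Therefore $t'=t$, and the statement follows.
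\end{proof}

\begin{proof}[Proof of the count in part 2, and of part 3, of Theorem \ref{thm:main}]
Suppose that the solutions given by two words are not separated. After time shifts, the integrals of their rates over any subinterval of $[0,2D]$ differ by less than $\frac14$. Each rate has mass $1+O(\ep)$ within $\rho$ of each of its times $t_i$, and mass $O(\ep^3)$ in the rest of each cell. So every spike time of either solution in $[1,2D-1]$ lies within $2\rho$ of a spike time of the other. By \eqref{eq:gaps}, the increments $\alpha_i-\alpha_{i-1}$ of the two words agree, up to a shift of the index, for more than $n$ consecutive indices. These increments are not all zero, so the letters agree there too. Hence one word is a shift of the other.

A word has at most $2n$ distinct shifts, so we have at least $2^{n/2}/(2n)$ pairwise separated solutions. By \eqref{eq:n}, since $2(1+\beta)<5$ and $D\ge\lambda^4$, this number exceeds $2^{D/5}$ for large $\lambda$. In the original time the period is $P/\lambda^2=2d+O(\lambda^{-2})$.

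For part 3, every periodic solution satisfies $0\le N\le C_0\ep^{-4}$, by Lemma \ref{lem:app}. Record the integers $\lfloor32\int_0^tN\rfloor$ on a grid of mesh $\ep^4/(32C_0)$ in $[0,2D]$. They increase by $0$ or $1$ at each step, so there are at most $2^{64C_0\ep^{-4}D}$ possible records. For two solutions with the same record the integrals $\int_0^tN$ differ by at most $\frac1{16}$, so they are not separated.
\end{proof}

\section{Stability of the periodic solutions}\label{sec:stab}

Fix a solution $(\mu_t,N)$ from Theorem \ref{thm:exist}. We first reduce its linearisation to a recurrence for the displacements of the volleys. We then show that this recurrence has no unstable mode, and finally we return to the nonlinear equation.

Let $u$ be a bounded perturbation of the input, supported in an interval $[a,a+5]$, and put $S_u=\frac\beta\sigma\int u\d B$. By Girsanov's theorem, replacing $J$ by $J+u$ multiplies the law of the path by $\exp(S_u-\frac12\E S_u^2)$. So the derivative of $\E\Phi$ in the direction $u$ is $\E[\Phi S_u]$, for any square integrable functional $\Phi$ of the path. The same formula and the Cauchy--Schwarz inequality show that $\Gamma(t,s)$ is a $C^1$ function of $J\in L^\infty$, in operator norm. By \eqref{eq:NF}, the derivative of the firing rate is
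\[
\mathcal Ku(t)=\E\big[F(t;X_{t-\tau_0},t-\tau_0)\,S_u\big]+\E\big[D_JF(t;X_{t-\tau_0},t-\tau_0)\,u\big].
\]
It vanishes for $t<a$. The derivative of the law at time $a+5$ has mass zero and norm at most $\Theta\|u\|_\infty$. Lemmas \ref{lem:mix} and \ref{lem:app} therefore give
\begin{equation}\label{eq:K1}
|\mathcal Ku(t)|\le\Theta e^{-(t-a)/\Theta}\|u\|_\infty\qquad(t\ge a).
\end{equation}
The proof of \eqref{eq:quiet} also gives
\begin{equation}\label{eq:K2}
|\mathcal Ku(t)|\le\eta\|u\|_\infty\qquad\text{if }|t-t_i|\ge\tfrac16\text{ for all }i .
\end{equation}
By summing over pieces, we extend $\mathcal K$ to all locally bounded functions which grow at most linearly as $t\to-\infty$. We call such functions \emph{admissible}. The linearised equation is
\[
w=Kw,\qquad Kw:=\mathcal K\big(w(\cdot-D)\big).
\]

We need bounds on operators that do not deteriorate as $n$ grows. For $k\in\Z$ let
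\[
|k|_n=\min\{|q|+|q'|:\ k=qn+q'\}.
\]
This function is subadditive, $|k|\le n|k|_n$, and at most $(2R+1)^2$ integers satisfy $|k|_n\le R$. We identify a function with the sequence of its restrictions to the cells $\cC_i$, each with the supremum norm. An operator between spaces of functions or of sequences is then a matrix of blocks $\mathsf T_{ij}$. We call it \emph{tame} if it commutes with the shift by one period, $\mathsf T_{ij}=0$ for $j>i$, and
\[
\|\mathsf T_{ij}\|\le\Theta e^{-|i-j|_n/\Theta}.
\]
We call it \emph{negligible} if, in addition, all $\|\mathsf T_{ij}\|\le\eta$. The geometric mean of the two bounds then shows that, for a suitable $\Theta$,
\begin{equation}\label{eq:negl}
\sum_{k\ge0}(1+|k|_n)^2\,e^{|k|_n/\Theta}\,\sup_i\|\mathsf T_{i,i-k}\|\le\eta .
\end{equation}
Products of tame operators are tame, and they are negligible if one factor is. The left-hand side of \eqref{eq:negl} is a submultiplicative norm. So, if $\mathsf T$ is negligible, the Neumann series $(\Id-\mathsf T)^{-1}$ is tame. This series inverts $\Id-\mathsf T$ on admissible functions, because $\mathsf T$ is a contraction for each of the seminorms $\sup_{i\le k}\|w\|_{L^\infty(\cC_i)}/(n+|i|)$. By \eqref{eq:K1}, $K$ is tame.

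Let $\Lambda$ be multiplication by the indicator of $\bigcup_iW_i$, and define
\[
(Hw)_i=\frac1\ep\int_{W_i}e^{\ep(t-t_i)}w\d t,\qquad \chi h=\sum_ih_i\chi_i,\quad\chi_i=\frac{5\ep}2e^{-\ep(t-t_i)}\one_{W_i}.
\]
Then $H\chi=\Id$. The number $(Hw)_i$ is the displacement of the $i$-th volley caused by $w$. The linearisation of \eqref{eq:tt} suggests the operators
\begin{align*}
(A^0h)_i&=(1+\ep)e^{\ep(t_{i-1}-t_i)}h_{i-1},\\
(A^1h)_i&=\ep\beta(1-\alpha_{i-1})e^{\ep(\pi_{i-1}-t_i)}h_{i-1-n}+\ep\beta\alpha_ie^{\ep(\pi_i-t_i)}h_{i-n}.
\end{align*}
All five operators are tame.

\begin{lem}\label{lem:negl}
The operators $(\Id-\Lambda)K$, $K(\Lambda-\chi H)$ and $(\Id-A^0)HK\chi-A^1$ are negligible.
\end{lem}

\begin{proof}
They are tame, so it is enough to bound their blocks by $\eta$. For the first operator this is \eqref{eq:K2}.

For the second we must bound $\mathcal Ku$ when $u$ is supported in $[a,a']=W_j+D$ and $\int e^{\ep t}u\d t=0$. By \eqref{eq:gaps}, this interval is at distance at least $\frac3{10}$ from all $t_i$. So \eqref{eq:K2} covers the times $t\le a'+\tau_0$, and by \eqref{eq:quiet} a spike in $[a,a']$ has probability at most $\eta$. Let $\tilde X$ start from $X_a$ and evolve without reset. Then $\tilde X_{a'}$ is a function of $X_a$ and of $\int_a^{a'}e^{\ep t}\d B_t$. This pair is independent of $S_u$, because the two Gaussian integrals are orthogonal. Hence, for $|\varphi(x)|\le1+|x|$,
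\[
\big|\E[\varphi(X_{a'})S_u]\big|=\big|\E[(\varphi(X_{a'})-\varphi(\tilde X_{a'}))S_u]\big|\le\eta\|u\|_\infty .
\]
Thus the derivative of the law at time $a'$ has norm at most $\eta\|u\|_\infty$. This bounds $\mathcal Ku(t)$ for the later times.

For the third operator take $u=\chi_j(\cdot-D)$. The $(i,j)$ entry of $(\Id-A^0)HK\chi$ is $\E[\Phi S_u]$, where
\[
\Phi=\frac1\ep\Big(\int_{W_i}e^{\ep(t-t_i)}\d M_t-(1+\ep)\int_{W_{i-1}}e^{\ep(t-t_i)}\d M_t\Big).
\]
By \eqref{eq:TT}, at the cost of an error $\eta$ we may replace $\Phi$ by $\int_{T_{i-1}}^{T_i}e^{\ep(t-t_i)}(\beta J\d t+\sigma\d B_t)$. On the windows we have $J=N(\cdot-D)\le\eta$, by \eqref{eq:gaps} and \eqref{eq:quiet}. So the integral of $J$ is deterministic up to $\eta$, and it contributes at most $\eta$. By It\^o's isometry, the stochastic integral contributes
\[
\beta\,\E\int_{T_{i-1}}^{T_i}e^{\ep(t-t_i)}u\d t .
\]
The support of $u$ meets no window. This expression is therefore $\ep\beta e^{\ep(\pi_{j+n}-t_i)}$ if $t_{i-1}<\pi_{j+n}<t_i$, and zero otherwise. That is, it equals $A^1_{ij}$.
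\end{proof}

\begin{lem}[Reduction to a recurrence]\label{lem:red}
The rate $N$ is $C^1$, the function $w^0=-N'$ solves $w=Kw$, and $h^0:=Hw^0=1+O(\eta)$. There is a real negligible matrix $E$ such that the rows of $A=A^0+A^1+E$ add up to $1$, and such that
\[
w\mapsto h,\qquad h_i=(Hw)_i/h_i^0,
\]
maps admissible solutions of $w=Kw$ injectively to solutions of $h=Ah$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:negl}, the operator
\[
E_1:=K^2-K\chi HK=K(\Id-\Lambda)K+K(\Lambda-\chi H)K
\]
is negligible. If $w=Kw$, then $w=K^2w=K\chi Hw+E_1w$. So $w=\mathcal RHw$, where $\mathcal R=(\Id-E_1)^{-1}K\chi$. In particular $Hw$ determines $w$. Applying $(\Id-A^0)H$ and using Lemma \ref{lem:negl} again, we get
\begin{equation}\label{eq:red}
Hw=(A^0+A^1+E_2)Hw,
\end{equation}
where $E_2$ is negligible and does not depend on $w$.

By Lemma \ref{lem:mix}, $\Id-\Gamma(P,0)$ is invertible on measures of mass zero. So each $P$-periodic input near $J$ has a unique periodic response, which is a $C^1$ function of the input. By Lemma \ref{lem:mix} again, the derivative at $J$ is the sum of the responses to all past pieces of the perturbation, that is, $\mathcal K$. The response to $J(\cdot-\theta)$ is $N(\cdot-\theta)$, and $J$ is continuous. Hence $w_\theta=(N(\cdot-\theta)-N)/\theta$ satisfies $w_\theta=Kw_\theta+o(\|w_\theta\|_\infty)$ as $\theta\to0$. As above, it follows that $w_\theta=\mathcal RHw_\theta+o(\|w_\theta\|_\infty)$. A change of variables, \eqref{eq:quiet} and Theorem \ref{thm:exist} show that
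\[
(Hw_\theta)_i\to\int_{W_i}e^{\ep(t-t_i)}N\d t-\frac1\ep\Big[e^{\ep(t-t_i)}N\Big]_{t_i-1/5}^{t_i+1/5}=1+O(\eta).
\]
Therefore $w_\theta$ is bounded and converges uniformly, which proves the first sentence of the lemma. Finally, set $A_{ij}=(A^0+A^1+E_2)_{ij}\,h^0_j/h^0_i$. Its rows add up to $1$ by \eqref{eq:red} applied to $w^0$.
\end{proof}

For noiseless inhibitory networks, perturbations of spike times evolve by stochastic matrices, and stability follows from a maximum principle \cite{JMT}. Here the entries of $E$ may be negative, and our bound on them does not improve as $n\to\infty$. What we use instead is that the row sums are exactly $1$.

\begin{lem}[No unstable modes]\label{lem:modes}
If a complex sequence satisfies $h=Ah$ and $h_{i+2n}=\zeta h_i$ with $|\zeta|\ge1$, then it is constant. No solution of $h=Ah$ satisfies $h_{i+2n}=h_i+1$.
\end{lem}

\begin{proof}
We write $\sum'$ for a sum over $2n$ consecutive indices. By \eqref{eq:gaps},
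\[
A^0_{j+1,j}=1-\ep\beta(1+\alpha_{j+1}-\alpha_j)+O(\ep^2).
\]
Column $j$ of $A^1$ has a single nonzero entry. It equals $\ep\beta+O(\ep^2)$ and lies in row $j+n$ or $j+n+1$.

\textbf{Step 1: An almost constant left eigenvector.} On $2n$-periodic sequences $A$ has the eigenvalue $1$. So there is a real $2n$-periodic $\psi$ with $\psi_j=\sum_i\psi_iA_{ij}$ and $\max\psi=\|\psi\|_\infty=1$. We claim that $\psi=1+O(\ep)$.

The equation gives first $\psi_j-\psi_{j+1}=O(\ep)$, and then
\[
\psi_j-\psi_{j+1}=\ep\beta\big(\psi_{j+n}-(1+\alpha_{j+1}-\alpha_j)\psi_j\big)+O(\ep^2).
\]
For $\tilde\psi_j=(1-\ep\beta\alpha_j)\psi_j$ this reads $\tilde\psi_j-\tilde\psi_{j+1}=\ep\beta(\tilde\psi_{j+n}-\tilde\psi_j)+O(\ep^2)$. Thus the periodic sequence $\Delta_j=\tilde\psi_j-\tilde\psi_{j+n}$ satisfies $(1+2\ep\beta)\Delta_j=\Delta_{j+1}+O(\ep^2)$. It follows that $\psi_j-\psi_{j+n}=O(\ep)$.

Now let $0<l'-l<n$ and $\mathcal S=\{l,\dots,l'-1\}+n\Z$. Then
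\[
{\sum_i}'\sum_j\psi_iA_{ij}\big(\one_{\mathcal S}(i)-\one_{\mathcal S}(j)\big)=0 .
\]
For a given $k=i-j$, the bracket is nonzero for at most $4|k|_n$ values of $i$ in a period. So $A^1$ and $E$ contribute $O(\ep)$, while $A^0$ contributes $\psi_l+\psi_{l+n}-\psi_{l'}-\psi_{l'+n}+O(\ep)$. Hence $\psi_l-\psi_{l'}=O(\ep)$, which proves the claim.

\textbf{Step 2: The energy identity.} Let $h\ne0$ be as in the first statement. Write $|\zeta|^2=e^{2n\kappa}$ with $\kappa\ge0$, so that $g_i=e^{-\kappa i}|h_i|^2$ is periodic. At a maximum of $g$ the equation gives $1\le\eta+(1+\eta)e^{-\kappa/2}$, so $\kappa\le1$. Since $A$ is real, has row sums $1$ and fixes $h$,
\[
\sum_jA_{ij}|h_i-h_j|^2=\sum_jA_{ij}|h_j|^2-|h_i|^2 .
\]
Multiplying by $\psi_ie^{-\kappa i}$ and summing over a period, we obtain
\begin{equation}\label{eq:energy}
{\sum_i}'\psi_ie^{-\kappa i}\sum_jA_{ij}|h_i-h_j|^2=-{\sum_j}'g_j\sum_i\psi_iA_{ij}\big(1-e^{-\kappa(i-j)}\big).
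\end{equation}
By concavity, $1-e^{-\kappa k}\le|k|_n(1-e^{-\kappa n})$ for $k\ge0$. Keeping the term from $A^1$ and using \eqref{eq:negl} for $E$, we see that the last sum over $i$ is at least $(\ep\beta/2-\eta)(1-e^{-\kappa n})\ge0$. So the right-hand side of \eqref{eq:energy} is nonpositive.

To bound the left-hand side, put
\[
\mathcal D={\sum_i}'e^{-\kappa i}\big(|h_i-h_{i-1}|^2+|h_i-h_{i-n}|^2\big).
\]
Since $\kappa\le1$, the terms from $A^0$ and $A^1$ add up to at least $c\ep\mathcal D$. For $k\ge0$ we can write $k=qn+q'$ with $q\ge0$ and $q+|q'|=|k|_n$. Go from $i$ to $i-k$ by $q$ steps $-n$, followed by $|q'|$ unit steps. This path never rises above $i$, so the Cauchy--Schwarz inequality gives
\[
{\sum_i}'e^{-\kappa i}|h_i-h_{i-k}|^2\le|k|_n^2\,\mathcal D .
\]
By \eqref{eq:negl}, the terms from $E$ are at most $\eta\mathcal D$ in modulus. Thus \eqref{eq:energy} yields $(c\ep-\eta)\mathcal D\le0$, and $h$ is constant.

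\textbf{Step 3: No linear growth.} If $h_{i+2n}=h_i+1$, then $h_i-i/(2n)$ is periodic. Therefore
\[
{\sum_i}'\psi_i(h-Ah)_i=\frac1{2n}{\sum_j}'\sum_i\psi_iA_{ij}(i-j)\ge n\Big(\frac{\ep\beta}2-\eta\Big)>0,
\]
and so $h\ne Ah$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
It remains to prove stability. In this proof the constants may depend on the solution, and hence on $\ep$ and $D$.

\textbf{Step 1: The period map.} As the state at time $t$ we take the law at time $t-1$ together with the firing rate on $[t-D-1,t]$. It lies in the product of the signed measures of mass one, with the norm $\|\cdot\|$, and $L^\infty(-D-1,0)$. Let $\mathbf x(t)$ be the state of the periodic solution, and let $\Psi$ be the map which advances states by time $P$. This map is computed in three steps of length at most $D$, and in each of them the input is already known. By Girsanov's formula, \eqref{eq:NF} and Lemma \ref{lem:app}, $\Psi$ is $C^1$ near $\mathbf x(1)$. Since $N$ is $C^1$ and the periodic response is a $C^1$ function of the input, $\mathbf x$ is a $C^1$ curve of fixed points of $\Psi$. It satisfies $\mathbf x'(1)\neq0$.

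\textbf{Step 2: The spectrum of $\mathcal M=\Psi'(\mathbf x(1))$.} By the equicontinuity in Lemma \ref{lem:app}, the linearised firing rate during the next period is a compact function of the initial perturbation $(m,w)$. So, up to a compact operator, $\mathcal M$ has the form
\[
(m,w)\mapsto\big(\Gamma(P,0)m+\mathcal Bw,\,0\big)
\]
with $\mathcal B$ bounded. This operator has spectral radius less than $1$, by Lemma \ref{lem:mix}. Hence, outside some disc of radius less than $1$, the spectrum of $\mathcal M$ consists of finitely many eigenvalues of finite multiplicity.

An eigenvector with eigenvalue $|\zeta|\ge1$ extends to a solution $(m_t,w)$ of the linearised equation on all of $\R$, which is multiplied by $\zeta$ after each period. This solution is bounded as $t\to-\infty$, so $\Gamma(t,s)m_s\to0$ as $s\to-\infty$. Therefore $w=Kw$, and $w$ determines $m_t$. By Lemmas \ref{lem:red} and \ref{lem:modes}, $w$ is a multiple of $w^0$ and $\zeta=1$. In the same way, a Jordan block at $1$ would give an admissible solution with $w(\cdot+P)=w+w^0$, which Lemma \ref{lem:modes} excludes.

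So $1$ is a simple eigenvalue, with eigenvector $\mathbf x'(1)$. On the complementary spectral subspace $\mathcal E$, the operator $\mathcal M$ is a strict contraction in an equivalent norm.

\textbf{Step 3: Nonlinear stability.} Every state near $\mathbf x(1)$ can be written uniquely as $\mathbf x(\theta)+\mathbf v$, with $\theta$ near $1$ and $\mathbf v\in\mathcal E$ small. Since $\Psi$ is $C^1$,
\[
\Psi(\mathbf x(\theta)+\mathbf v)=\mathbf x(\theta)+\mathcal M\mathbf v+o(1)\|\mathbf v\|\qquad\text{as }(\theta,\mathbf v)\to(1,0).
\]
In a small neighbourhood the new coordinates therefore satisfy $\|\mathbf v'\|\le q\|\mathbf v\|$ and $|\theta'-\theta|\le\|\mathbf v\|$, with $q<1$. So the iterates converge geometrically to a point of the curve. Lipschitz dependence on the state over one period extends this to all times.

Finally, take data at distance $r$ as in Definition \ref{def:stable}. Change first the input on $[0,1]$, starting from $\mu_{-1}$, and then the density at time $0$. By parts 2 and 4 of Lemma \ref{lem:app}, each change alters the firing rate on $[0,1]$ by at most a constant times $r$. Hence the state at time $1$ is within a constant times $r$ of $\mathbf x(1)$, and the solution is stable.
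\end{proof}

\begin{rem}[Writing a word]\label{rem:write}
Let $\bar N$ be one of our solutions, and take any regular initial data with finite first moment. Add to the drift in \eqref{eq:pde} the external current $b(\bar N(t-d)-N(t-d))$. The total input is then that of $\bar N$, so by Lemma \ref{lem:mix} the state converges to that of the periodic solution. After a finite time the current can be switched off, and by Step 3 above the network keeps the word for ever.
\end{rem}

\section{Conclusions}\label{sec:concl}

The networks \eqref{eq:param} are homogeneous populations with a single connectivity parameter, and their firing rate map is monotone and, for $\beta<1$, contracting. Nevertheless they store a number of bits proportional to the delay in stable periodic solutions. Each neuron forgets its own initial state in a time which is bounded independently of $d$ (Lemma \ref{lem:mix}), but the population does not forget the word. A description of the long-time behaviour by pseudo-equilibria must therefore restrict either the histories or the parameters $V_R$, $V_F$ and $b$.

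Three questions remain open here:
\begin{enumerate}
\item Can exponential multistability occur when the contraction constant of $f$ is below $\frac12$? Our proof that stray neurons return uses \eqref{eq:y}, which requires $\beta>\frac12$.
\item Which periodic solutions can be reached from constant histories?
\item How do the basins of attraction and the rates of convergence depend on $d$?
\end{enumerate}

\appendix
\section{Appendix: Short-time estimates on the firing rate}

\begin{lem}\label{lem:app}
Let $J$ be bounded and measurable. The solution of \eqref{eq:sde} with $X_s=x>0$ has a continuous firing rate $F(t;x,s)$, $t>s$.
\begin{enumerate}
\item If $J\ge0$, then the number of spikes in any unit interval has fourth moment at most $C$, and $F(t;x,s)\le C_0\ep^{-4}$ for $t-s\ge1$. These constants do not depend on $J$.
\item Let $\tau_0=\ep^{16}$ and $t\in[s+\tau_0/2,s+\tau_0]$. On the ball $\|J\|_\infty<\ep^{-5}$, $F(t;x,s)$ is a $C^2$ function of $J$. This function and its first two derivatives are bounded by $\Theta$ for all $x$, and by $\eta$ for $x\ge c_0$. The functions $F$ and $D_JF\,u$, for $x>0$ and $\|u\|_\infty\le1$, are equicontinuous in $t$.
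\item If a bounded sequence of inputs converges weakly-$*$, then $F$ converges pointwise.
\item If $u_0$ is integrable and Lipschitz on $[0,\infty)$ and $u_0(0)=0$, then
\[
\sup_{s<t\le s+1}\Big|\int F(t;x,s)u_0(x)\d x\Big|\le C(\ep,\|J\|_\infty)\,\|u_0'\|_\infty .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\tau=t-s$. Without reset, $X_t$ is Gaussian with mean $\bar x$ and variance $\sigma^2\bar\tau$, where
\[
\bar x=xe^{-\ep\tau}+\int_s^te^{-\ep(t-r)}(\beta J(r)-1)\d r,\qquad\bar\tau=\frac{1-e^{-2\ep\tau}}{2\ep}.
\]
Define
\[
g_x(t,s)=\frac1{\bar\tau}\,\phi\Big(\frac{\bar x}{\sigma\sqrt{\bar\tau}}\Big),\qquad\phi(z)=\frac{ze^{-z^2/2}}{\sqrt{2\pi}} .
\]
We use the following classical result \cite{Peskir}. The first passage time of a standard Brownian motion through a $C^1$ curve $\ell$ with $\ell(0)>0$ has a continuous density $\varrho$, and
\[
\varrho(t)=\frac1t\,\phi\Big(\frac{\ell(t)}{\sqrt t}\Big)-\int_0^t\frac1{t-r}\,\phi\Big(\frac{\ell(t)-\ell(r)}{\sqrt{t-r}}\Big)\varrho(r)\d r .
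\]
Let $J$ be continuous. Up to the first spike, $e^{\ep t}X_t$ is a time-changed Brownian motion plus a $C^1$ function. So the density $\varrho_x(t,s)$ of the first spike satisfies
\[
\varrho_x(t,s)+\int_s^tg_0(t,r)\varrho_x(r,s)\d r=g_x(t,s).
\]
Combining this with the renewal equation $F(t)=\varrho_x(t,s)+\int_s^t\varrho_1(t,r)F(r)\d r$ gives
\begin{equation}\label{eq:volt}
F(t)=g_x(t,s)+\int_s^t\big(g_1(t,r)-g_0(t,r)\big)F(r)\d r .
\end{equation}
Up to a change of variables, this is the equation through which classical solutions are constructed in \cite{CGGS,CRSS}.

For fixed $x$, on a bounded time interval, the source in \eqref{eq:volt} is bounded and the kernel is bounded by a multiple of $(t-r)^{-1/2}$. Both depend on $J$ only through $\bar x$. So, for any bounded $J$, the Neumann series gives a unique continuous solution, and part 3 holds by dominated convergence. To see that this solution is still the firing rate when $J$ is only measurable, approximate $J$ almost everywhere by bounded continuous inputs and use Girsanov's theorem.

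\emph{Part 1.} If $J\ge0$ and $\tau\le\frac14$, then $\bar x\ge\frac12$ for $x=1$, and $\bar x\ge-\tau$ for $x=0$. By the first inequality, a spike is followed by another within time $\frac14$ with conditional probability at most $\frac12$. So spike counts have geometric tails, and $\int_s^{s+1}F\le C$. The two inequalities also give $g_1-g_0\le C\sigma^{-1}(t-r)^{-1/2}$, and always $|g_x|\le C/\tau$. For $\tau_1\le\frac14$, let $Q=\sup_{t-s\le\tau_1}(t-s)F(t)$, which is finite. Splitting the integral in \eqref{eq:volt} at its midpoint, we find
\[
Q\le C+C\sigma^{-1}\sqrt{\tau_1}\,(1+Q).
\]
For $\tau_1=c\sigma^2$ this gives $Q\le C$. The Markov property at time $t-\tau_1$ then gives $F\le C_0\ep^{-4}$.

\emph{Part 2.} On $(s,s+\tau_0]$ we use the norm $\int|F|+\sup(t-s)|F(t)|$. By the same splitting, a kernel bounded by $\kappa(t-r)^{-1/2}$ has operator norm at most $C\kappa\sqrt{\tau_0}$. Now $|g_1-g_0|\le C\ep^{-7}(t-r)^{-1/2}$, so the integral operator in \eqref{eq:volt} has norm $O(\ep)$. Since $\phi$ is Lipschitz,
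\[
|g_x|\le\frac C\tau\,\phi\Big(\frac{xe^{-\ep\tau}}{\sigma\sqrt{\bar\tau}}\Big)+C\ep^{-7}\tau^{-1/2},
\]
so the source has norm at most $C$, uniformly in $x$. The $k$-th derivative of $g_x$ with respect to $J$ is bounded by $C_k\tau^{-1}(\sqrt\tau/\sigma)^k$, for all $x\ge0$. Hence the source, the operator and the solution are smooth in $J$, with the stated bounds $\Theta$. For $x\ge c_0$, the source and its derivatives carry an additional factor $e^{-c/(\sigma^2\tau)}$, which gives the bounds $\eta$.

Equicontinuity follows from \eqref{eq:volt} and from its derivative in $J$. Indeed, the kernels and sources are uniformly Lipschitz in $t$ away from the diagonal. The part of the integrals with $t-r\le\delta$ is uniformly bounded by a multiple of $\sqrt\delta$.

\emph{Part 4.} The function $g_x$ equals $-\sigma^2e^{\ep\tau}$ times the $x$-derivative of the Gaussian $(2\pi\sigma^2\bar\tau)^{-1/2}e^{-\bar x^2/(2\sigma^2\bar\tau)}$. An integration by parts gives $|\int g_xu_0\d x|\le\sigma^2e^{2\ep\tau}\|u_0'\|_\infty$. Integrating \eqref{eq:volt} against $u_0$ and summing the Neumann series concludes the proof.
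\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} N.~Brunel and V.~Hakim. Fast global oscillations in networks of integrate-and-fire neurons with low firing rates. \emph{Neural Comput.} 11 (1999), 1621--1671.

\bibitem{CCP} M.~J. C\'aceres, J.~A. Carrillo and B.~Perthame. Analysis of nonlinear noisy integrate \& fire neuron models: blow-up and steady states. \emph{J. Math. Neurosci.} 1 (2011), 7.

\bibitem{CGGS} J.~A. Carrillo, M.~d.~M. Gonz\'alez, M.~P. Gualdani and M.~E. Schonbek. Classical solutions for a nonlinear Fokker--Planck equation arising in computational neuroscience. \emph{Comm. Partial Differential Equations} 38 (2013), 385--409.

\bibitem{CRSS} M.~J. C\'aceres, P.~Roux, D.~Salort and R.~Schneider. Global-in-time classical solutions and qualitative properties for the NNLIF neuron model with synaptic delay. arXiv:1806.01934, 2018.

\bibitem{CCR} M.~J. C\'aceres, J.~A. Ca\~nizo and A.~Ramos-Lora. Sequence of pseudo-equilibria describes the long-time behaviour of the NNLIF model with large delay. arXiv:2403.00971, 2024.

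\bibitem{CCR2} M.~J. C\'aceres, J.~A. Ca\~nizo and A.~Ramos-Lora. On the asymptotic behavior of the NNLIF neuron model for general connectivity strength. arXiv:2401.13534, 2024.

\bibitem{RS} C.~Rieutord and D.~Salort. Asymptotic dynamics of inhibitory networks for the NNLIF model in the large-delay limit. arXiv:2606.17611, 2026.

\bibitem{flux} \emph{Convergence to equilibrium in the nonlinear noisy leaky integrate-and-fire model: relaxed flux integrals.} arXiv:2612.25111, 2026.

\bibitem{contraction} \emph{Global contraction and relaxation in inhibitory noisy integrate-and-fire networks.} arXiv:2612.15302, 2026.

\bibitem{IRSS} K.~Ikeda, P.~Roux, D.~Salort and D.~Smets. Theoretical study of the emergence of periodic solutions for the inhibitory NNLIF neuron model with synaptic delay. \emph{Math. Neurosci. Appl.} 2 (2022).

\bibitem{FLMM} J.~Foss, A.~Longtin, B.~Mensour and J.~Milton. Multistability and delayed recurrent loops. \emph{Phys. Rev. Lett.} 76 (1996), 708--711.

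\bibitem{MW} J.~Ma and J.~Wu. Multistability in spiking neuron models of delayed recurrent inhibitory loops. \emph{Neural Comput.} 19 (2007), 2124--2148.

\bibitem{YP} S.~Yanchuk and P.~Perlikowski. Delay and periodicity. \emph{Phys. Rev. E} 79 (2009), 046221.

\bibitem{KLSNY} V.~Klinshov, L.~L\"ucken, D.~Shchapin, V.~Nekorkin and S.~Yanchuk. Multistable jittering in oscillators with pulsatile delayed feedback. \emph{Phys. Rev. Lett.} 114 (2015), 178103.

\bibitem{FMM} J.~Foss, F.~Moss and J.~Milton. Noise, multistability, and delayed recurrent loops. \emph{Phys. Rev. E} 55 (1997), 4536--4543.

\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Progr. Probab. 63, Birkh\"auser, 2011, 109--117.

\bibitem{JMT} S.~Jahnke, R.-M. Memmesheimer and M.~Timme. Stable irregular dynamics in complex neural networks. \emph{Phys. Rev. Lett.} 100 (2008), 048102.

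\bibitem{Peskir} G.~Peskir. On integral equations arising in the first-passage problem for Brownian motion. \emph{J. Integral Equations Appl.} 14 (2002), 397--423.

\end{thebibliography}

\end{document}
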